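# Edelstein's Rotations and Weakly Dense Nonexpansive Orbits in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edelstein's affine isometry has unbounded orbits that keep returning, yet each of them stays in a half-space. By coupling his rotations nonlinearly, we obtain nonexpansive mappings all of whose orbits are weakly dense. They act on $c_0$, and on $\ell^2$ with a uniformly convex and uniformly smooth norm arbitrarily close to the usual one. On $\ell^p$ and $L^p[0,1]$ with $3<p<\infty$, we obtain nonexpansive mappings for which the midpoints of every orbit are dense in norm. For a Hilbert norm we show that dense midpoints are impossible; whether weak density is possible there remains open.

## 1. Introduction.

Throughout,
$$X\neq\{0\}\text{ is a real Banach space,}$$
and $T\colon X\to X$ is *nonexpansive*: $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. How much of $X$ can an orbit $(T^nx)_{n\ge0}$ explore?

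If $T$ has a fixed point, the orbit stays in a ball. Without a fixed point one might expect it to leave for good, and Pazy [13] asserted this for Hilbert spaces. Edelstein [7] had already found a counterexample, recently revisited by Bauschke, Gretchko, Moursi, and Saurette [3]. It is a product of planar rotations, acting on $\ell^2$, with an unbounded orbit that returns arbitrarily close to its starting point.

Even this orbit misses much of the space. Say that an orbit *lies in a half-space* if some nonzero $\varphi\in X^*$ is bounded below on it or, equivalently, if its convex hull is not dense. Orbits of affine nonexpansive mappings always do. This is clear for translations. If $Tx=Lx+v$ with $L\ne\operatorname{Id}$, then the steps $(L-\operatorname{Id})T^nx+v$ are bounded, so any nonzero functional of the form $\psi\circ(L-\operatorname{Id})$ will serve.

For nonlinear $T$, the story begins with Kohlberg and Neyman [11]. Put $\tau:=\inf_x\|Tx-x\|$. When $\tau>0$, their argument provides, for each $x$, a functional with
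$$\|\varphi\|=1\quad\text{and}\quad\varphi(T^nx-x)\ge n\tau\quad\text{for all }n. \tag{1}$$
Their Remark 3.1 states (1) without the restriction $\tau>0$. Gutiérrez and Karlsson [10, Section 3] pointed out that the proof does not cover $\tau=0$, because $\varphi$ arises as a weak limit and might vanish. They then proved that orbits in $\ell^1$ nevertheless lie in half-spaces [10, Theorem 4.1]. The case $\tau=0$ is also the subject of the work on cosmic convergence by Bauschke, Douglas, and Moursi [2] and by Ryu [14].

We shall see that (1) is false for $\tau=0$. Call $\frac12(T^ax+T^bx)$, where $a,b\ge0$, a *midpoint* of the orbit of $x$. We prove the following.

- On $c_0$, and on $\ell^2$ with a suitable uniformly convex and uniformly smooth norm within a factor $1+\varepsilon$ of the usual one, there is a nonexpansive mapping *all of whose orbits are weakly dense*.
- On these spaces, and on $\ell^p$ and $L^p[0,1]$ with their usual norms for $3<p<\infty$, there is a nonexpansive mapping for which *the midpoints of every orbit are dense in norm*.
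- On $c_0$, an orbit can be weakly dense and, like Edelstein's, have a suborbit converging in norm to its starting point.
- For a Hilbert norm, the last two phenomena are impossible.

We do not decide whether an orbit can be weakly dense for a Hilbert norm.

The orbit itself is never dense in norm. If it were, the function $x\mapsto\|Tx-x\|$, which is nonincreasing along orbits, would be identically $\tau$. Then either $T=\operatorname{Id}$, or $\tau>0$ and (1) applies. Dense orbits of isometry *groups* are studied in [6]. Linear operators with weakly dense but no dense orbits were found by Chan and Sanders [5]; such operators cannot be nonexpansive.

The idea of lifting ever slower rotations to a product space is Edelstein's. The new ingredient is that each rotation steers all the earlier ones. Sections 2 and 3 prepare the parts, Section 4 adds one rotation to a given system, and Section 5 contains the main theorem. Section 6 examines the new norm on $\ell^2$. The returning orbit is built in Section 7, and the Hilbert space obstructions are proved in Section 8. An epilogue closes the paper.

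## 2. Affine rotations with several frequencies.

We treat three cases together:

- **(A)** $X=\ell^p$ or $X=L^p[0,1]$, with $3<p<\infty$;
- **(B)** $X=c_0$, with $p=\infty$;
- **(C)** $X=\ell^2$, with $p=2$.

Usual norms are written $|\cdot|$.

Fix an integer $m\ge0$ and a real number $r\ge3$. Pick any integer $Q$ between $r^2\log^2r$ and $2r^2\log^2r$, and set
$$\xi:=r^2\log r,\qquad P:=Q^{2m+1}.$$
Our building block is $W:=L^p(\Gamma)$. Here $\Gamma$ is the subgroup of order $P$ of $\mathbb R/\mathbb Z$, with the uniform probability measure. Thus $W$ is isometric to the span of $P$ coordinates of $X$. When $X=L^p[0,1]$, we take $\Gamma=\mathbb R/\mathbb Z$ instead. In all cases, $|w|$ lies between the $L^2$ norm and the supremum norm of $w$.

Define
$$(Sw)(s):=w(s+1/P),\qquad f(s):=\xi\sum_{l=0}^m\cos(2\pi Q^ls),$$
$$Rw:=f+S(w-f),\qquad U:=\tfrac12(\operatorname{Id}+R).$$
Then $R$ is an affine isometry with $R^P=\operatorname{Id}$. For each $l$, it acts on the plane spanned by $\cos(2\pi Q^ls)$ and $\sin(2\pi Q^ls)$ as one of Edelstein's rotations. As in [3, Sections 2 and 7], we have
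$$(R^n0)(s)=\xi\sum_{l=0}^m\Big(\cos(2\pi Q^ls)-\cos\big(2\pi Q^l(s+n/P)\big)\Big).\tag{2}$$
The formula for $U^{2n}0$ is the same, except that the second cosine acquires the factor $\cos^{2n}(\pi Q^l/P)$. For $n\le P$, Bernoulli's inequality shows that this factor differs from $1$ by at most $n\pi^2Q^{2m}/P^2\le\pi^2/Q$.

The tangent directions at $0$ of these $m+1$ circles span
$$V:=\operatorname{span}\{\sin(2\pi Q^ls):0\le l\le m\}.$$
Since $Q^m<P/2$, the sines are orthogonal in $L^2(\Gamma)$, with squared norm $1/2$. Let $z=\sum_la_l\sin(2\pi Q^ls)$ satisfy $|z|=3r$, so that $\sum_la_l^2\le18r^2$.

Choose digits $d_l\in\{0,\dots,Q-1\}$ such that the fractional part of $a_l/(2\pi\xi)$ lies in $[d_l/Q,(d_l+1)/Q)$, and put
$$n:=P\sum_{l=0}^md_lQ^{-l-1}.$$
The fractional part of $Q^ln/P$ lies in the same interval. So $2\pi Q^ln/P$ is within $2\pi/Q$ of $a_l/\xi$, modulo $2\pi$. Taylor's formula gives
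$$\big|\xi\big(\cos\alpha-\cos(\alpha+a_l/\xi)\big)-a_l\sin\alpha\big|\le a_l^2/(2\xi).$$
Hence both $R^n0$ and $U^{2n}0$ are uniformly within
$$(m+1)(\pi^2+2\pi)\frac{\xi}{Q}+\frac{9r^2}{\xi}\le\frac{26(m+1)}{\log r}$$
of $z$. Finally, (2) gives $|R0|\le2\pi(m+1)\xi Q^m/P$, which obeys the same bound. We record this.

**Lemma 1.** *Let $\delta:=26(m+1)/\log r$. Then $\dim V=m+1$ and $|R0|\le\delta$. For every $z\in V$ with $|z|=3r$, there is a multiple $n$ of $Q^m$ with $0\le n<P$ such that*
$$|R^n0-z|\le\delta\quad\text{and}\quad|U^{2n}0-z|\le\delta.$$

For large $r$, the orbit thus takes tiny steps and passes close to every point of a large sphere in $V$. We shall use the familiar fact that such a sphere meets the kernel of every linear map into $\mathbb R^m$.

## 3. A switch, a brake, and a flat face.

The *switch* is the $(1/r)$-Lipschitz function
$$\chi(w):=\min\{1,(|w|/r-1)_+\}.$$
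It vanishes for $|w|\le r$ and equals $1$ for $|w|\ge2r$. Letting $\chi(w)$ influence another variable can increase distances, and we have two ways of compensating for this.

The first is a *brake*. For $0\le\theta\le1$, set $B0:=0$ and
$$Bw:=\big(1-\theta\min\{1,2r/|w|\}\big)w\qquad(w\neq0).$$
Then $|Bw-w|\le2\theta r$. We claim that
$$|Bw-Bw'|\le|w-w'|-\theta r\,|\chi(w)-\chi(w')|.\tag{3}$$

If $|w|,|w'|\le2r$, the left side is $(1-\theta)|w-w'|$, and (3) follows. If $|w|\ge|w'|\ge2r$, write $a:=2\theta r$. Then
$$Bw-Bw'=\Big(1-\frac a{|w|}\Big)(w-w')+\frac a{|w|}\,\big(|w|-|w'|\big)\frac{w'}{|w'|}.$$
This has norm at most $|w-w'|$, while $\chi(w)=\chi(w')$. In the remaining case, split the segment $[w,w']$ at a point of norm $2r$ and add the two estimates. This proves (3).

In particular, $B$ is nonexpansive. For $p<\infty$, multiply (3) by $|w-w'|^{p-1}$ and use $r|\chi(w)-\chi(w')|\le|w-w'|$ to obtain
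$$|Bw-Bw'|^p\le|w-w'|^p-\theta r^p|\chi(w)-\chi(w')|^p.\tag{4}$$

The second way is to give the Euclidean circle a short *flat face*. For $0<\eta<1$, let $\nu_0$ be the norm on $\mathbb R^2$ with unit ball
$$\Big\{(s,t):\ \frac{(|s|-\eta)_+^2}{(1-\eta)^2}+t^2\le1\Big\}.$$
This ball has a $C^1$ boundary and lies between the Euclidean discs of radii $1$ and $1+\eta$. Moreover,
$$\nu_0(\max\{s,\eta t\},t)=\nu_0(s,t)\qquad(s,t\ge0).\tag{5}$$

For $0<\mu<1$, the norm
$$\nu(s,t):=(1-\mu)\nu_0(s,t)+\mu\sqrt{s^2+t^2}\tag{6}$$
is smooth and strictly convex. It is strictly increasing in $|s|$ and in $|t|$, and $\nu(1,0)=\nu(0,1)=1$. It also satisfies
$$\nu_0\le\nu\le(1+\mu)\nu_0,\qquad\frac{\sqrt{s^2+t^2}}{1+\eta}\le\nu(s,t)\le\sqrt{s^2+t^2}.\tag{7}$$

## 4. From $E$ to $E\times W$: adding one rotation.

Let $(E,\|\cdot\|)$ be a Banach space, and let $F\colon E\to E$ be $\kappa$-Lipschitz with $0\le\kappa<1$. Fix a *target* $y\in E$, a tolerance $0<\eta<1$, a radius $K>0$, and an integer $m\ge0$. In case (A), assume that
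$$p>4m+3.$$

Set
$$b:=y-Fy,\qquad\lambda:=\frac{1+\kappa}2,\qquad\beta:=\frac{\|b\|}{\lambda-\kappa},\qquad D:=K+\|y\|+\frac{\|b\|}{1-\kappa},$$
and choose an integer $L\ge1$ with $\lambda^LD\le\eta$. We use the brake with $\theta:=(\beta/r)^p$ in case (A), and with $\theta:=0$ otherwise. Take $r$ so large that
$$r\ge2L+2,\qquad r\ge\beta/\eta,\qquad\delta\le\eta/3,\qquad2P\theta r\le\eta/3.\tag{8}$$
The last condition can be met because, in case (A),
$$P\theta r=O\big(r^{4m+3-p}\log^{4m+2}r\big).$$
This is the only place where $p>4m+3$ is needed. The second condition ensures $\theta\le1$.

Now choose $\rho\in[\lambda,1)$ with $2P(1-\rho)|f|\le\eta/3$, and define
$$Cw:=\rho\,R(Bw),\qquad F^+(u,w):=\big(Fu+\chi(w)b,\ Cw\big).$$
The mapping $C$ is nonexpansive. When the switch is fully on, the first component of $F^+$ is a contraction with fixed point $y$.

**The Lipschitz constant.** We norm $E\times W$ by $\nu(\|u\|,|w|)$. Here $\nu$ is the $\ell^p$ norm of $\mathbb R^2$ in cases (A) and (B), and the norm (6) in case (C).

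Given two points, let $s:=\|u-u'\|$, $t:=|w-w'|$, and $c:=|\chi(w)-\chi(w')|\le t/r$. Let $s'$ and $t'$ be the corresponding distances between their images. Then $t'\le\rho t$, and
$$s'\le\kappa s+(\lambda-\kappa)\beta c\le\rho\max\{s,\beta c\}\le\rho\max\{s,\eta t\}.$$
In case (B), this shows that $F^+$ is $\rho$-Lipschitz. The same holds in case (A), since (4) gives
$$s'^p+t'^p\le\rho^p(s^p+\beta^pc^p)+\rho^p(t^p-\beta^pc^p).$$
In case (C), (5) gives $\nu_0(s',t')\le\rho\,\nu_0(s,t)$. By (7), $F^+$ is $\rho(1+\mu)$-Lipschitz, and we choose $\mu$ so that $\rho(1+\mu)<1$.

**The orbits.** Let $(u_j,w_j)$ be an orbit of $\frac12(\operatorname{Id}+F^+)$ with $\|u_0\|\le K$ and $|w_0|\le1$. Then $w_j=M^jw_0$, where $M:=\frac12(\operatorname{Id}+C)$ is nonexpansive.

At $v=U^j0$ we have $|v-f|\le|f|$. Hence $|Rv|\le2|f|$ and
$$|Mv-Uv|\le\theta r+(1-\rho)|f|.$$
Summing these errors gives $|M^j0-U^j0|\le2\eta/3$ for $j\le2P$. Let $z\in V$ with $|z|=3r$. By Lemma 1, there is $n\le2P$ such that
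$$|w_n-z|\le|w_0|+\eta\le2.$$
Each step satisfies $|w_{j+1}-w_j|\le\frac12|Cw_0-w_0|\le2$. So $|w_j|\ge3r-2-2L\ge2r$ whenever $0\le j\le n$ and $j\ge n-L$. In particular $n>L$, and the switch is fully on during the last $L$ steps before time $n$.

For the first component, $y=Fy+b$ yields
$$\|u_{j+1}-y\|\le\lambda\|u_j-y\|+\tfrac12\big(1-\chi(w_j)\big)\|b\|.$$
Thus $\|u_j-y\|\le D$ for all $j$, and $\|u_n-y\|\le\lambda^LD\le\eta$. Altogether, we have proved the following.

**Lemma 2.** *The mapping $F^+$ is $\kappa^+$-Lipschitz for some $\kappa^+\in[\kappa,1)$. We have $|C0|\le\eta$ and $\|b\|/r\le(1-\kappa)\eta$. If $\|u_0\|\le K$ and $|w_0|\le1$, then for each $z\in V$ with $|z|=3r$, the orbit of $\frac12(\operatorname{Id}+F^+)$ satisfies*
$$\|u_n-y\|\le\eta\quad\text{and}\quad|w_n-z|\le|w_0|+\eta$$
*for some $n\le2P$.*

## 5. Orbits that are weakly dense.

Fix $0<\varepsilon\le1$. Choose a dense sequence $(y_k)_{k\ge1}$ in $X$ with $y_k$ supported on the first $k-1$ coordinates. For $L^p[0,1]$, require instead that $y_k$ be supported on $I_1\cup\dots\cup I_{k-1}$, where $I_j:=[2^{-j},2^{1-j}]$.

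Start with $E_0:=\{0\}$, $N_0:=0$, and $\kappa_0:=0$. At stage $k$, apply Lemma 2 to the $\kappa_{k-1}$-Lipschitz mapping $N_{k-1}$ on $E_{k-1}$, with
$$y=y_k,\qquad K=k,\qquad\eta=\eta_k:=\frac{\varepsilon\,2^{-k-2}}{P_1\cdots P_{k-1}}.$$
In cases (B) and (C), take $m=k$. In case (A), take the largest $m$ with $4m+3<p$. Put $E_k:=E_{k-1}\times W_k$ and $N_k:=N_{k-1}^+$. All objects produced at this stage receive the subscript $k$.

We identify $W_1,W_2,\dots$ isometrically with consecutive groups of coordinates of $X$, or with the spaces $L^p(I_k)$. Then $y_k\in E_{k-1}$, as required. Write $x=(x_1,x_2,\dots)$ with $x_k\in W_k$, and let $\pi_k$ be the natural projection onto $E_k$.

Define
$$\|x\|:=\lim_{k\to\infty}\|\pi_kx\|,$$
a nondecreasing limit. In cases (A) and (B), this is the usual norm. In case (C), iterating (7) gives, with $\gamma_k:=\prod_{j>k}(1+\eta_j)$,
$$\gamma_k^{-2}\big(\|\pi_kx\|^2+|x-\pi_kx|^2\big)\le\|x\|^2\le\|\pi_kx\|^2+|x-\pi_kx|^2.\tag{9}$$
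Taking $k=0$, we get $|x|/(1+\varepsilon)\le\|x\|\le|x|$.

Next, define
$$Nx:=\lim_{k\to\infty}N_k\pi_kx=\sum_{k\ge1}\chi_k(x_k)b_k+(C_1x_1,C_2x_2,\dots),\qquad T:=\tfrac12(\operatorname{Id}+N).\tag{10}$$
The sum has only finitely many nonzero terms, because $|x_k|\to0$. The second term belongs to $X$, because $|C_kx_k|\le|x_k|+\eta_k$. Each $N_k\pi_k$ is nonexpansive for $\|\cdot\|$, and hence so are $N$ and $T$.

Now fix $x\in X$, and let $k$ be so large that $\|x\|\le k$ and $|x_j|\le\frac12$ for all $j\ge k$. We claim that, for $n\le2P_k$,
$$\pi_kT^nx=\big(\tfrac12(\operatorname{Id}+N_k)\big)^n\pi_kx\quad\text{and}\quad|(T^nx)_j|\le|x_j|+n\eta_j\quad(j>k).\tag{11}$$
Indeed, $2P_k\eta_j\le2^{-j-1}$ for $j>k$. So if (11) holds for some $n<2P_k$, then every switch $\chi_j$ with $j>k$ vanishes at $T^nx$. Formula (10) then gives (11) for $n+1$.

Combine (11) with Lemma 2. For every $z\in V_k$ with $|z|=3r_k$, there is an $n$ such that
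$$\|T^nx-(y_k+z)\|\le2\eta_k+|x_k|+|x-\pi_kx|+2^{-k}.\tag{12}$$
The right side tends to $0$ as $k\to\infty$, and every point of $X$ is the limit of a subsequence of $(y_k)$.

Applying (12) to $z$ and to $-z$, we find a midpoint of the orbit near $y_k$. Next, let $\Phi\colon X\to\mathbb R^m$ be continuous and linear. If $\dim V_k>m$, we can choose $z\in\ker\Phi$, and then $\Phi T^nx$ is near $\Phi y_k$. We have arrived at the main result.

**Theorem 1.** *Let $X$ be one of the following:*

- *(A) $\ell^p$ or $L^p[0,1]$, $3<p<\infty$, with the usual norm;*
- *(B) $c_0$ with the usual norm;*
- *(C) $\ell^2$ with the norm constructed above, which satisfies $|x|/(1+\varepsilon)\le\|x\|\le|x|$.*

*There is a nonexpansive $N\colon X\to X$ such that $T=\frac12(\operatorname{Id}+N)$ has these properties for every $x\in X$.*

1. *The set $\{\frac12(T^ax+T^bx):a,b\ge0\}$ is dense in $X$.*
2. *In cases (B) and (C), the orbit $\{T^nx:n\ge0\}$ is weakly dense in $X$.*
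3. *In case (A), if $p>4m+3$, then every continuous linear surjection $X\to\mathbb R^m$ maps the orbit onto a dense set.*

By item 1, every nonzero functional is unbounded above and below on every orbit. In particular, (1) fails at every starting point.

Moreover, a lower semicontinuous convex function $h\colon X\to\mathbb R$ with $h\circ T\le h$ must be constant, since each nonempty sublevel set contains an orbit and all its midpoints. The subinvariant metric functional provided by Gaubert and Vigeral [8] is such a function, so here it is identically zero. In cases (B) and (C), the only weakly closed invariant sets are $\varnothing$ and $X$.

## 6. The geometry of the new norm on $\ell^2$.

We now work in case (C). Put $q(x):=\|x\|^2-|x|^2$. By (9),
$$|q(x)-q(\pi_kx)|\le(1-\gamma_k^{-2})|x|^2.$$
Since $\pi_k$ has finite rank and $\gamma_k\to1$, the function $q$ is *weakly continuous on bounded sets*. Consequently, if $v_n\rightharpoonup v$, then
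$$\|v_n-y\|^2-\|v_n-v\|^2\to\|v-y\|^2\qquad\text{for every }y.$$
This gives Opial's property.

**Strict convexity and smoothness.** Each $E_k$ is strictly convex and smooth, by induction and the properties of (6). For smoothness at points with a zero component, note that $\partial_s\nu(0,t)=\partial_t\nu(s,0)=0$.

Suppose that $\varphi(x)=\|\varphi\|=\|x\|=1$. Replacing $\pi_kx$ by a vector of $E_k$ of no larger norm does not increase $\|x\|$. Hence $\pi_kx$ maximizes $\varphi$ over the ball of radius $\|\pi_kx\|$ in $E_k$. For large $k$, both $\pi_kx$ and $\varphi|_{E_k}$ are nonzero, so each determines the other up to a positive factor. Letting $k\to\infty$, we see that $x$ and $\varphi$ determine each other. Thus $\|\cdot\|$ is strictly convex and smooth.

**Uniform convexity.** Let $v_n,v_n'$ be unit vectors with $\|v_n+v_n'\|\to2$ and $|v_n-v_n'|\to d$. Pass to weak limits $v,v'$. The parallelogram law for $|\cdot|$ and the weak continuity of $q$ give
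$$0=\big(d^2-|v-v'|^2\big)+\big(2\|v\|^2+2\|v'\|^2-\|v+v'\|^2\big).$$
Both brackets are nonnegative. Strict convexity forces $v=v'$, and then $d=0$.

**Uniform smoothness.** The quotient
$$G(v,h,t):=\frac{\|v+th\|^2+\|v-th\|^2-2\|v\|^2}{t}$$
is nonnegative and nondecreasing in $t>0$. By smoothness, it tends to $0$ as $t\downarrow0$. It suffices to show that $G(v_n,h_n,t_n)\to0$ for unit vectors $v_n,h_n$ and $t_n\downarrow0$. Pass to weak limits $v,h$. For each fixed $t>0$,
$$\limsup_nG(v_n,h_n,t_n)\le\limsup_nG(v_n,h_n,t)\le G(v,h,t)+2t(1+\varepsilon)^2.$$
Now let $t\downarrow0$.

**The iterates in the usual norm.** Each $T^n$ is $(1+\varepsilon)$-Lipschitz for $|\cdot|$, but more is true. Let $\Delta_n:=T^nx-T^nx'$, and fix $k$.

By (10), $(\operatorname{Id}-\pi_k)T^nx'$ does not depend on $\pi_kx'$. So, with $x'':=\pi_kx+(\operatorname{Id}-\pi_k)x'$, inequality (9) gives
$$|\Delta_n-\pi_k\Delta_n|\le\gamma_k\|T^nx-T^nx''\|\le\gamma_k|\Delta_0|.$$
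For $j>k$ we have $\|b_j\|/r_j\le(1-\kappa_k)\eta_j$ and $|(\Delta_n)_j|\le\|\Delta_n\|\le|\Delta_0|$. Thus (10) also gives
$$\|\pi_k\Delta_{n+1}\|\le\frac{1+\kappa_k}2\|\pi_k\Delta_n\|+\frac{1-\kappa_k}2\,|\Delta_0|\sum_{j>k}\eta_j.$$
Therefore the Lipschitz constants of $T^n$ for $|\cdot|$ have upper limit at most $\gamma_k+(1+\varepsilon)\sum_{j>k}\eta_j$. This tends to $1$ as $k\to\infty$. None of these constants is below $1$, because the orbits are unbounded. We summarize.

**Theorem 2.** *The norm in case (C) of Theorem 1 is uniformly convex and uniformly smooth, and it has Opial's property. For the usual norm of $\ell^2$, the Lipschitz constants of $T^n$ are at most $1+\varepsilon$ and tend to $1$.*

In the terminology of Goebel and Kirk [9], the Hilbert space $\ell^2$ thus carries an *asymptotically* nonexpansive mapping all of whose orbits are weakly dense.

## 7. A weakly dense orbit that returns to $0$.

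The orbits in Theorem 1 do not return. Since (1) fails, we have $\tau=0$. As $T$ is averaged, its steps tend to $0$ by [1, Theorem 2.1]. A suborbit with $\|T^{n_j}x-x\|\le c$ would therefore give
$$\|T^lx-x\|\le2c+\lim_j\|T^{n_j+l}x-T^{n_j}x\|=2c$$
for every $l$, which is impossible. On $c_0$, a variant of the construction restores Edelstein's returns: we copy the earlier coordinates before steering them.

All norms in this section are supremum norms. For $h\ge0$, let $[v]_h$ be the coordinatewise truncation of $v$ to $[-h,h]$. Then
$$\big|[v]_h-[v']_{h'}\big|\le\max\{|v-v'|,|h-h'|\}.\tag{13}$$

We construct finite-dimensional spaces $E_k$ and sequences $x^k\colon\mathbb Z\to E_k$ of period $P_k$. We require that $x^k(0)=0$ and that $|x^k(n)-x^k(n')|$ depend only on $n-n'$. Begin with $E_0:=\{0\}$ and $P_0:=1$, and keep the targets $y_k$ of Section 5.

At stage $k$, set $D_k:=1+|y_k|+\max_n|x^{k-1}(n)|$. Apply Lemma 1 with $p=\infty$ and $m=k$. Take $r_k\ge2D_k$ so large that $\delta\le2^{-k}/P_{k-1}$ and that $Q$ can be chosen as a multiple of $P_{k-1}$. With $\omega_k(n):=|R_k^n0|$, define
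$$x^k(n):=\Big(y_k+\big[x^{k-1}(n)-y_k\big]_{(2r_k-\omega_k(n))_+},\ \ \big[x^{k-1}(n)\big]_{\omega_k(n)},\ \ R_k^n0\Big)$$
in $E_k:=E_{k-1}\times E_{k-1}\times W_k$. We identify $E_{k-1}$ with the first factor. The spaces $E_k$ then become initial groups of coordinates of $c_0$, with projections $\pi_k$.

The first component of $x^k(n)$ has norm at most $D_k$, and it equals $x^{k-1}(n)$ when $\omega_k(n)\le3D_k$. The second component equals $x^{k-1}(n)$ when $\omega_k(n)\ge D_k$. We claim that
$$|x^k(n)-x^k(n')|=\max\big\{|x^{k-1}(n)-x^{k-1}(n')|,\ \omega_k(n-n')\big\}.$$
The inequality $\le$ follows from (13). If the second entry attains the maximum, the third component gives equality. Otherwise $|\omega_k(n)-\omega_k(n')|<2D_k$. These two values are then both at most $3D_k$ or both at least $D_k$, so the first or the second component gives equality. This completes the induction.

For $0\le n\le P_{k-1}$, we have $\omega_k(n)\le2^{-k}$, and hence $|x^k(n)-x^{k-1}(n)|\le2^{-k}$. So $x(n):=\lim_kx^k(n)$ exists in $c_0$ for $n\ge0$. Its mutual distances depend only on $n-n'$, and
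$$|x(n)-x^k(n)|\le2^{-k}\qquad(0\le n\le P_k).$$
In particular, $x(P_k)\to0$.

The time $n$ that Lemma 1 assigns to $z\in V_k$ with $|z|=3r_k$ is a multiple of $P_{k-1}$, and $\omega_k(n)\ge2r_k$. Thus $x^k(n)=(y_k,0,R_k^n0)$, and $x(n)$ is within $2^{1-k}$ of $y_k+z$. As after (12), the sequence is weakly dense and its midpoints are dense.

It remains to realize this sequence as an orbit. For $i\ge k$, we have
$$|x^i(n)-\pi_{k-1}x^i(n)|=\max_{k\le j\le i}\omega_j(n).$$
This follows by induction on $i$. The last two components of $x^i(n)$ together have norm $\omega_i(n)$. Either the first component equals $x^{i-1}(n)$, or $\omega_i(n)>3D_i$ and both sides equal $\omega_i(n)$. Each $\omega_j$ changes by at most $2^{-j}$ in one step, so letting $i\to\infty$ gives
$$|x(n+1)-\pi_{k-1}x(n+1)|\le2^{-k}+|x(n)-\pi_{k-1}x(n)|.\tag{14}$$

For a coordinate $j$ added at stage $k$, we truncate McShane's extension formula [12]:
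$$(Tv)_j:=\Big[\inf_{n\ge0}\big(x(n+1)_j+|v-x(n)|\big)\Big]_{2^{-k}+|v-\pi_{k-1}v|}.$$
The infimum is a finite $1$-Lipschitz function of $v$, equal to $x(n+1)_j$ at $v=x(n)$. The truncation ensures that $Tv\in c_0$. By (13), $T$ is nonexpansive, and by (14), $Tx(n)=x(n+1)$. We have proved the following.

**Theorem 3.** *There is a nonexpansive $T\colon c_0\to c_0$ for which the orbit of $0$ is weakly dense, has norm-dense midpoints, and has a suborbit converging to $0$ in norm. On this orbit, $T$ preserves distances.*

## 8. Two obstructions in Hilbert space.

Let $X$ now be a Hilbert space, let $T$ be nonexpansive, and write $x_n:=T^nx_0$. After a translation, $x_0=0$. For finitely many convex weights $\mu_i$ and any $l\ge0$, Zarantonello's inequality [15] states that
$$\Big\|T^l\sum_i\mu_iv_i-\sum_i\mu_iT^lv_i\Big\|^2\le\sum_{i<j}\mu_i\mu_j\big(\|v_i-v_j\|^2-\|T^lv_i-T^lv_j\|^2\big).\tag{15}$$

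**A criterion.** Suppose that, for some $c\ge0$,
$$\Big\|T^l\sum_n\mu_nx_n-\sum_n\mu_nx_{n+l}\Big\|\le c\quad\text{for all $l$ and all finite convex weights }(\mu_n).\tag{16}$$
We show that the orbit then lies in a half-space. Assume instead that its convex hull is dense. Choose $l$ with $\|x_l\|>2c$, and put $A:=T^l-\operatorname{Id}$. By (16), for $v$ in the convex hull and $0<t\le1$,
$$\|Av\|\le\|x_l\|+c,\qquad\|A(tv)-tAv-(1-t)x_l\|\le2c.$$
By continuity, both estimates hold for all $v\in X$. Replace $v$ by $v/t$ and let $t\downarrow0$ to get $\|Av-x_l\|\le2c$. Hence $\langle x_{n+l}-x_n,x_l\rangle>0$ for all $n$. So $\langle x_n,x_l\rangle$ is bounded below, a contradiction.

**Bounded suborbits.** Suppose that $\|x_{n_k}\|\le c/2$, where $n_k\to\infty$. Replacing each $x_n$ by $x_{n+n_k}$ changes the left side of (16) by at most $c$. The distances $\|x_{i+n}-x_{j+n}\|$ converge as $n\to\infty$, so (15) shows that the new left side tends to $0$. Hence (16) holds, and the orbit lies in a half-space.

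**Midpoints.** Suppose that the midpoints of the orbit $O$ are dense. By what we just proved, $O$ has no bounded suborbit, so it is nowhere dense. The same is true of each set $\frac12(x_a+O)$. Hence there are $a,b\to\infty$ such that $z:=\frac12(x_a+x_b)\to0$.

Fix $l$, take $a,b\ge l$, and put $z':=\frac12(x_{a-l}+x_{b-l})$. The triangle inequality through $x_{a+b-l}$ gives $\|x_{a-l}-x_{b-l}\|\le\|x_b\|+\|x_a\|$. Therefore
$$\|x_{a-l}-x_{b-l}\|^2\le2\|x_a\|^2+2\|x_b\|^2=\|x_a-x_b\|^2+4\|z\|^2.$$
By (15), $\|T^lz'-z\|\le\|z\|$, and thus $\|T^lz'\|\le2\|z\|$. It follows that
$$\|x_l\|\le\|T^{2l}z'-T^lz'\|+4\|z\|\le\|T^lz'-z'\|+4\|z\|\le\|z-z'\|+5\|z\|.$$
Now $z-z'$ is the average of $x_a-x_{a-l}$ and $x_b-x_{b-l}$. In the limit, we obtain
$$\|x_l-x_0\|\le\lim_{n\to\infty}\|x_{n+l}-x_n\|.$$
The sequence on the right is nonincreasing, so $T$ preserves all distances on the orbit. By (15), condition (16) holds with $c=0$. The orbit therefore lies in a half-space, contrary to the density of its midpoints. This proves our last result.

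**Theorem 4.** *Let $T$ be a nonexpansive self-mapping of a nonzero real Hilbert space.*

1. *Every orbit with a bounded suborbit lies in a half-space.*
2. *The midpoints of an orbit are never dense.*

## 9. Epilogue.

Browder and Petryshyn [4] showed that in Hilbert space the absence of fixed points makes every orbit unbounded. Edelstein showed that such an orbit may still come back. In $c_0$ it may come back and also visit every nonempty weakly open set.

Theorems 1, 2, and 4 show how much depends on the exact norm. Dense midpoints are impossible in $\ell^2$, yet they appear after an arbitrarily small change of norm that keeps uniform convexity, uniform smoothness, and Opial's property.

Two questions are left open here. Must every nonexpansive orbit in $\ell^p$, with its usual norm, lie in a half-space when $1<p\le3$? And is there a finite $p$ for which such an orbit can be weakly dense? By Theorem 4, any orbit in Hilbert space that lies in no half-space must tend to infinity in norm.
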